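# Normalization-Free Filtering on Rotation Groups: Sharp Error Bounds under Isotropic Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to track a rotating object is to replace its posterior, at every step, by a von Mises–Fisher (vMF) distribution. We determine how much is lost by doing so when the signal is an isotropic Brownian motion on $\mathrm{SO}(N)$, the prior is vMF, and the log-likelihoods are affine in the rotation matrix. For $N=2,3$ we give a closed form filter that uses no normalizing constant, sampling or optimization. Its expected total variation distance from the exact posterior at time $T$ is at most $6\sigma^2T$, where $\sigma^2$ is the angular diffusion rate. Averaged over any horizon, this distance is also at most an absolute constant times the average mean squared error of the exact Bayes filter. Neither bound restricts the number, timing or precision of the measurements. For every $N$, a similar filter satisfies the averaged bound, with a constant depending on $N$, if the prior is uniform and the whole matrix is observed in isotropic Gaussian noise. No vMF-valued filter can improve this rate. For $N\ge4$ and partial observations, every vMF-valued filter can be forced to keep an error of constant order while the mean squared error tends to zero.

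## I. Introduction (Problem Motivation and Literature Review)

Tracking an orientation from noisy measurements is a basic task in robotics, navigation and computer vision. In a linear Gaussian model, the Kalman filter represents the posterior exactly with a fixed number of parameters. On $\mathrm{SO}(N)$ the natural substitute for the Gaussian is the vMF family
$$p_F(X)\propto\exp\operatorname{tr}(F^\top X).$$
Standard sensors preserve this family, but the random motion of the object does not. One must therefore approximate at every step, and the usual approximations involve an intractable normalizing constant.

Qu, Fan and Vemuri [1] give this tracking problem as a motivation for their weighted kernel Stein discrepancy (KSD) on Lie groups. Their method removes the normalizing constant, and their theory describes a single approximation step. A tracker may take millions of steps, each starting from the result of the last. *We ask whether a normalization-free vMF tracker can stay close to the exact posterior, however long it runs and however precise its sensors are.*

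Many filters use the vMF family or its quaternion form, the Bingham family. Examples are those of Markley [2], Gilitschenski et al. [3], Lee [4] and Suvorova et al. [5], and the projection filters of [6], [7]. Recent work extends the family to poses [8], [9], and [9] includes a local bound for a single posterior approximation. Riccati equations in quaternion coordinates appear in the Kalman filter of [10] and the deterministic minimum-energy filter of [11].

Existing guarantees for recursive approximations are of a different kind from ours. Picard [12] proves efficiency of the extended Kalman filter in a small-noise limit, under detectability and initialization conditions. Barrau and Bonnabel [13] prove local stability of its invariant version. Boyen and Koller [14] obtain time-uniform entropy bounds for finite chains, given a mixing rate and a bound on the error of each projection. We know of no published bound comparing a vMF filter with the exact posterior uniformly over measurement schedules.

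### Our Contributions and Paper Organization

All results concern the model of §II-B: isotropic Brownian motion, observed through log-likelihoods affine in $X$.

1. For $N\le3$ and a vMF prior, our closed form filter is the *exact* filter of a second model, and the true law is at most $e^{6\sigma^2T}$ times the law of that model. This controls the posterior of the whole trajectory (Theorem 1).
2. For $N\le3$, the long-run error of the filter is bounded by a constant times the Bayes risk of the problem. No observability or small-noise condition is needed (Theorem 2).
3. The averaged bound extends to every $N$ for isotropic Gaussian measurements and a uniform prior (Theorem 3).
4. This rate is optimal. For $N\geq4$ and general measurements, no vMF-valued filter has such a guarantee (Theorem 4).

The filters do not minimize a KSD. Stein's identity enters through the analysis, which also bounds the KSD.

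*Organization:* Section II sets up the model, and Section III gives two general tools. Section IV treats $N\le3$ and Section V treats general $N$. The longer proofs are in the Appendix.

## II. Background

### A. Geometry and Stein's identity

Write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product of matrices. Give $\mathrm{SO}(N)$ the metric $\frac12\operatorname{tr}(A^\top B)$, so that distance along a planar rotation is the angle. Norms of gradients are taken in this metric, and densities are relative to the uniform probability measure. Put $b=(N-1)/2$. For $h(X)=\langle F,X\rangle$,
$$\tfrac12\Delta h=-bh,\qquad \tfrac12|\nabla h|^2=|\operatorname{skew}(X^\top F)|^2. \tag{1}$$

For a smooth positive density $q$ on a closed manifold, let $L=\Delta+\nabla\log q\cdot\nabla$. Stein's identity gives $\mathbb E_q[f^2L\psi]=-2\mathbb E_q[f\nabla f\cdot\nabla\psi]$. Hence, for smooth $f$ and $\psi$,
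$$\mathbb E_q\big[f^2(L\psi-|\nabla\psi|^2)\big]\le\mathbb E_q|\nabla f|^2. \tag{2}$$

### B. The tracking model

The signal solves $dX_t=X_t\circ dB_t$ with $X_0\sim\pi_0$. Here $B$ is skew-symmetric, with independent standard Brownian motions above the diagonal. The generator is $\frac12\Delta$.

This covers the gyroscope model $dX=X\circ(\omega\,dt+\sigma\,dB)$ with known $\omega$. Indeed, if $\dot O=O\omega$ and $O_0=\mathrm{Id}$, then $XO^\top$ is a Brownian motion run at speed $\sigma^2$. **Throughout, time is measured in units in which $\sigma=1$.**

Measurements $Y_j$ arrive at deterministic times $0<t_1<t_2<\cdots$, finitely many in each bounded interval. Given the signal and the earlier measurements, $Y_j$ has density
$$g_j(X_{t_j})=c_j\exp\langle\Theta_j,X_{t_j}\rangle \tag{3}$$
with respect to a $\sigma$-finite measure $\nu_j$. The number $c_j\geq 0$ and the matrix $\Theta_j$ are measurable functions of $y_1,\dots,y_j$, so sensors may be chosen adaptively.

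One example is a vector $Xv$ or $X^\top v$ observed with vMF or isotropic Gaussian noise. Another is $Y=XE$, with $E$ drawn from any vMF law. The change of frame above preserves the form (3).

Let $P$ be the joint law of signal and data. Let $\pi_t$ be the law of $X_t$ given the measurements up to time $t$.

### C. Measures of error

We use total variation $\mathrm{TV}$, relative entropy $\mathrm{KL}$, and
$$\mathrm{Hel}^2(\pi,q)=\int(\sqrt\pi-\sqrt q)^2,\qquad I(\pi,q)=\mathbb E_\pi|\nabla\log(\pi/q)|^2.$$
Recall that
$$\mathrm{TV}\le\mathrm{Hel},\qquad \mathrm{Hel}^2\le2\operatorname{Var}_q\sqrt{\pi/q}.$$
For a $C^2$ kernel with $k(x,x)\le1$ and an orthonormal left-invariant basis, the KSD of [1] satisfies $\mathrm{KSD}^2(q,\pi)\le I(\pi,q)$, by Cauchy–Schwarz.

The minimum mean squared error at time $t$ is
$$m(t)=\mathbb E\,V(\pi_t),\qquad V(\pi)=\min_{M\in\mathrm{SO}(N)}\mathbb E_\pi|X-M|^2.$$
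We write $\bar m=T^{-1}\int_0^Tm(t)\,dt$.

## III. Approximate Filters and Their Defect

Let $q_t$ be smooth positive densities depending on the data up to time $t$. Suppose that $q_{t_j}\propto g_jq_{t_j-}$ and that, between measurements,
$$\partial_tq_t=\tfrac12\Delta q_t+(W_t-\mathbb E_{q_t}W_t)\,q_t,\qquad W_t\ge0. \tag{4}$$
We call the function $W_t$ the *defect* of the filter.

The first tool is a Feynman–Kac change of measure, in the spirit of the twisted models used in particle filtering [15].

**Proposition 1.** *Suppose $q_0=\pi_0$, and $\mathbb E_{q_t}W_t\le w$ for all times and all data. Fix $T$.*

1. *There is a joint law $Q$ of signal and data on $[0,T]$ with $P\le e^{wT}Q$, under which the posterior of $X_T$ is $q_T$.*
2. *Under $Q$, given the data $Y$, the path is the diffusion run backward from $X_T\sim q_T$ with generator $\frac12\Delta+\nabla\log q_t\cdot\nabla$.*
3. *The two posteriors of the path satisfy $\mathbb E\,\mathrm{TV}(P(\cdot|Y),Q(\cdot|Y))\le1-e^{-wT}$.*

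*Proof.* Define
$$\frac{dQ}{dP}=\exp\int_0^T\big(W_t(X_t)-\mathbb E_{q_t}W_t\big)dt\ \ge\ e^{-wT}.$$
Fix the data and put $z_j=\int g_jq_{t_j-}$. Weight Brownian paths started from $q_0$ by $\prod_jg_j(X_{t_j})$ and by this exponential. By the Feynman–Kac formula and (4), the weighted endpoint density is $q_T\prod_jz_j$. Each $z_j$ is a probability density in $y_j$ given the earlier data. Thus $Q$ is a probability measure, and (1) of the proposition holds.

On an interval $[s,t)$ between measurements, Girsanov's theorem and Itô's formula give the backward diffusion the density
$$\frac{q_s(X_s)}{q_{t-}(X_t)}\exp\int_s^t\frac{\partial_rq_r-\frac12\Delta q_r}{q_r}(X_r)\,dr$$
relative to backward Brownian motion. Multiply these factors together with $q_T(X_T)$. The result is $q_0(X_0)\prod_j(g_j(X_{t_j})/z_j)\cdot dQ/dP$. Stationary Brownian motion is reversible, so this proves the second claim.

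Let $\zeta$ be the density of the law of the data under $P$ relative to that under $Q$. Then $e^{-wT}\zeta\,P(\cdot|Y)\le Q(\cdot|Y)$, so the total variation distance is at most $1-e^{-wT}\zeta$. Finally, $\mathbb E_P\zeta=\mathbb E_Q\zeta^2\ge1$. ∎

The second tool follows the entropy method of [14], [16]. Write $H_t=\mathrm{KL}(\pi_t\|q_t)$, and define $I_t$ and $\mathrm{Hel}_t$ in the same way.

**Proposition 2.** *Suppose $H_0<\infty$. Then $\limsup_{t\downarrow0}H_t\le H_0$, and $\mathbb EH_t$ does not increase at a measurement. Between measurements,*
$$\dot H_t\le-\tfrac12I_t+2(\mathbb E_{q_t}W_t^2)^{1/2}\,\mathrm{Hel}_t. \tag{5}$$

*Proof.* The heat flow decreases $\int\pi\log\pi$, and $\int\pi_t\log q_t$ is continuous at $0$. This gives the first claim.

At a measurement, the joint laws $\pi_{t_j-}g_j$ and $q_{t_j-}g_j$ of state and measurement have relative entropy $H_{t_j-}$. The chain rule gives the second claim.

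Between measurements, $\partial_t\pi=\frac12\Delta\pi$. Integration by parts and (4) give
$$\dot H=-\tfrac12I+\mathbb E_q[W(1-r)],\qquad r=\pi/q.$$
Now use $W\ge0$, the inequality $1-r\le2(1-\sqrt r)$, and Cauchy–Schwarz. ∎

## IV. A Closed Form Filter on SO(2) and SO(3)

### A. The filter

The flow of $\dot\kappa=-\kappa^2-b\kappa$ on $[0,\infty)$ is
$$\phi_t(\kappa)=\frac{b\kappa}{(b+\kappa)e^{bt}-\kappa}.$$

> **Algorithm 1** ($N=3$, $b=1$). The output is $q_t=p_{F_t}$.
>
> *Measurement.* Replace $F$ by $F+\Theta_j$.
>
> *Prediction over a time $t$.*
> 1. Write $F=U_1\operatorname{diag}(s_1,s_2,s_3)U_2^\top$, with $U_1,U_2\in\mathrm{SO}(3)$ and $s_1\ge s_2\ge|s_3|$.
> 2. For $\{i,j,l\}=\{1,2,3\}$, compute $\kappa_i=\phi_t(s_j+s_l)$.
> 3. Replace $s_i$ by $(\kappa_j+\kappa_l-\kappa_i)/2$, keeping $U_1$ and $U_2$.
>
> For $N=2$, write $p_F\propto e^{\kappa\cos(\theta-\theta_0)}$. Prediction replaces $\kappa$ by $\phi_t(\kappa)$.

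To analyze the filter, represent a rotation by $\pm x\in S^{d-1}$. For $N=2$ use the half angle, so $d=2$. For $N=3$ use the unit quaternion, so $d=4$. Then $\Delta=\frac14\Delta_S$, where $\Delta_S$ is the round Laplacian.

The entries of $X$ are quadratic in $x$, so
$$p_F\propto e^{-u/2},\qquad u(x)=x^\top Kx.$$
Adding a multiple of the identity to the symmetric matrix $K$ does not change the density. *We always choose $K$ with smallest eigenvalue $0$.*

For $N=3$ we have $X_{ii}=1-2(x_j^2+x_l^2)$, so the other eigenvalues of $K$ are the numbers $4(s_j+s_l)$. For $N=2$ the other eigenvalue is $4\kappa$. In both cases prediction solves
$$\dot K=-\tfrac14(K^2+dK). \tag{6}$$

**Proposition 3.** *Algorithm 1 has defect $W=u^2/8$. For every $F$, we have $\mathbb E_qW\le6$ and $\mathbb E_qW^2\le C$, where $C$ is an absolute constant.*

*Proof.* On the round sphere, $|\nabla u|^2=4(x^\top K^2x-u^2)$ and $\Delta_Su=2\operatorname{tr}K-2du$. With (6), this gives
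$$\frac{(\frac18\Delta_S-\partial_t)e^{-u/2}}{e^{-u/2}}=-\frac{u^2+\operatorname{tr}K}{8}.$$
Hence $(\partial_tq-\frac12\Delta q)/q-u^2/8$ is constant in $x$. Integrating against $q$ identifies the constant and gives (4).

Diagonalize $K$, with $x_0$ along a null vector, and put $w=1-x_0^2$. Condition on the direction of $(x_1,\dots,x_{d-1})$. Then $u=kw$ for some $k\ge0$, and $w$ has density proportional to $w^{(d-3)/2}(1-w)^{-1/2}e^{-kw/2}$. Integrating the derivative of $w^{j+(d-1)/2}(1-w)^{1/2}e^{-kw/2}$ over $(0,1)$ gives
$$\mathbb E_qu^j=\mathbb E_q[u^j(1-w)(d+2j-u)],\qquad j=0,1,2,\dots$$
The case $j=0$ shows that $\mathbb E_q[u(1-w)]\le d-1$. Since $u(d+4-u)\le(d+4)^2/4$, the case $j=2$ gives
$$\mathbb E_qu^2\le(d-1)(d+4)^2/4\le48.$$
The case $j=4$ gives $\mathbb E_qu^4\le(d+8)^5$. ∎

All terms that grow with the concentration have cancelled. What remains has a fixed sign and moments bounded uniformly in $F$.

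### B. Error bounds

**Theorem 1 (Finite horizon).** *Let $N\in\{2,3\}$ and $\pi_0=p_{F_0}$. For all measurements of the form (3) and all $T$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{TV}(\pi_T,q_T)\le1-e^{-6T}\le6T.$$
*The same bound holds between the posterior of the whole trajectory and the backward diffusion of Proposition 1. If a data-dependent set $A$ always has $q_T(A)\ge1-\beta$, then $P(X_T\notin A)\le e^{6T}\beta$.*

*Proof.* Combine Propositions 1 and 3. For the last claim, note that $Q(X_T\notin A)\le\beta$. ∎

For example, take a bias-free gyroscope with angle random walk $0.3^\circ/\sqrt{\text{hour}}$. The bound $6\sigma^2T$ stays below $0.004$ for a full day. This holds for all sensors of the form (3), even if the initial attitude is completely unknown.

The next theorem removes the growth in $T$.

**Theorem 2 (All horizons).** *There are absolute constants $c,C>0$ with the following property. Let $N\in\{2,3\}$, let the measurements have the form (3), and run Algorithm 1 from any $F_0$ with $H_0=\mathrm{KL}(\pi_0\|p_{F_0})<\infty$. For every $T>0$:*

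*(a) The relative entropy satisfies*
$$\mathbb E\,\mathrm{KL}(\pi_T\|q_T)\le e^{-cT}H_0+C\int_0^Te^{-c(T-t)}m(t)\,dt.$$

*(b) The average errors satisfy*
$$\frac1T\int_0^T\mathbb E\big[\mathrm{TV}(\pi_t,q_t)+I(\pi_t,q_t)\big]dt\le C\Big(\bar m+\frac{H_0}T\Big).$$

*(c) Suppose $H_0=0$. Let $\hat X_t$ be a mode of $q_t$, and put $\bar m_2=T^{-1}\int_0^T\mathbb EV(\pi_t)^2dt$. Then*
$$\frac1T\int_0^T\mathbb E|\hat X_t-X_t|^2dt\le\bar m\Big(1+C(\bar m_2/\bar m)^{1/3}\Big).$$

*Proof.* See Appendix A. ∎

By (b), if the attitude can be estimated to within an angle of order $\varepsilon$, then on average the whole posterior is reproduced to order $\varepsilon^2$. By §II-C, (b) also bounds the average squared KSD. The factor in (c) is always bounded, because $V\le8$, and it tends to $1$ when $\bar m_2/\bar m\to0$. For $N=3$ one can take $\hat X_t=U_1U_2^\top$.

The main step in the proof is the inequality
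$$\mathrm{Hel}^2(\pi,q)\le C\,V(\pi)\,I(\pi,q),$$
valid for every vMF density $q$ when $N\le 3$. It involves the spread of the exact posterior $\pi$, so we never need to show that the approximate filter stays concentrated.

## V. Filtering on SO(N)

### A. Isotropic measurements

Call a measurement *isotropic* if $Y_j=X_{t_j}+\gamma_j^{-1/2}G_j$, where $\gamma_j>0$ is deterministic and $G_j$ has independent standard Gaussian entries. Then $\Theta_j=\gamma_jY_j$.

> **Algorithm 2** (any $N$). The output is $q_t=p_{F_t}$. At a measurement, replace $F$ by $F+\Theta_j$. To predict over a time $t$, replace each ordinary singular value $s$ of $F$ by $\frac12\phi_t(2s)$.

Put $S=(F^\top F)^{1/2}$. Prediction solves $\dot F=-2FS-bF$. Set
$$W(X)=|\operatorname{sym}(X^\top F)-S|^2. \tag{7}$$
Expanding the square gives $|\operatorname{skew}(X^\top F)|^2=2|F|^2-2\langle FS,X\rangle-W(X)$. By (1), $W$ is therefore the defect of Algorithm 2.

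**Theorem 3.** *Let $N\ge2$, let $\pi_0$ be uniform, and let $F_0=0$. For isotropic measurements with arbitrary times and precisions, and every $T>0$, Algorithm 2 satisfies*
$$\frac1T\int_0^T\mathbb E\big[\mathrm{TV}(\pi_t,q_t)+I(\pi_t,q_t)\big]dt\le C_N\,\bar m,$$
*where $C_N$ depends only on $N$.*

*Proof.* See Appendix B. ∎

### B. Limits of the vMF family

Let $\delta(\pi)=\inf_F\mathrm{TV}(\pi,p_F)$. This is a lower bound on the error of every vMF-valued filter, including one that knows the exact posterior and the normalizing constant.

**Theorem 4 (Lower bounds).** *For each $N\ge2$ there are $c,C,\tau_0>0$ such that the following hold for a uniform prior and every $0<\tau<\tau_0$.*

*(a) There is a schedule of isotropic measurements with $m(t)\le C\tau$ for $t\ge3\tau$, and*
$$\liminf_{T\to\infty}\frac1T\int_0^T\mathbb E\,\delta(\pi_t)\,dt\ge c\tau.$$

*(b) If $N\ge4$, there is a schedule of isotropic measurements and Gaussian measurements of the first two columns with $m(t)\le C\tau$ for $t\ge3\tau$, and*
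$$\mathbb E\,\delta(\pi_{5\tau})\ge c,\qquad\liminf_{T\to\infty}\frac1T\int_0^T\mathbb E\,\delta(\pi_t)\,dt\ge c.$$

*Proof.* See Appendix C. ∎

Part (a) shows that the total variation rates in Theorems 2(b) and 3 are optimal. By part (b), a vMF-valued filter with the guarantee of Theorem 1 or Theorem 2(b), for all measurements of the form (3), exists **if and only if $N\le3$**. This remains true if the constants are allowed to depend on $N$.

## VI. Conclusions

For planar and spatial rotations with isotropic process noise and sensors of the form (3), vMF tracking needs only a singular value decomposition and a scalar formula. Its average posterior error is at most of the order of the Bayes risk, and access to the normalizing constant cannot improve that order in the worst case. In higher dimensions the same holds for isotropic measurements and a uniform prior, while partial measurements require a larger family. Our results do not cover anisotropic process noise or an unknown gyroscope bias.

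## Appendix

### A. Proof of Theorem 2

We work on the round sphere $S^{d-1}$. Constants depend only on $d$ and may change from line to line. We redefine
$$V(\pi)=\min_{|a|=1}\mathbb E_\pi[1-(a\cdot x)^2].$$
These conventions change $I$ and $V$ only by the factors $4$ and $1/8$.

Let $K=\operatorname{diag}(k_0,\dots,k_{d-1})$ with $0=k_0\le k_1\le\cdots$. Put $q\propto e^{-u/2}$ and $\lambda=1+k_1$. Let $\pi$ be any smooth, positive, even density, and abbreviate $I=I(\pi,q)$ and $V=V(\pi)$. Taking $f=\sqrt{\pi/q}$ in (2) gives
$$\mathbb E_\pi[L\psi-|\nabla\psi|^2]\le I/4. \tag{8}$$

**Lemma 1.** $k_1\mathbb E_\pi(1-x_0^2)\le I+4d$ *and* $\mathbb E_\pi u\le(d-1)(I+4d)$.

*Proof.* Fix $1\le j\le d-1$. Put $a=k_j-k_{j-1}$, $w=\sum_{i\ge j}x_i^2$ and $y=1-w$. Split $u=u_-+u_+$ into the terms with $i<j$ and those with $i\ge j$. Then $|\nabla y|^2=4yw$, and
$$Ly=2j-2dy+2(yu_+-wu_-)\ge2-2dy+2ayw. \tag{9}$$
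With $s=ay$ and $\psi=\frac12\log(1+s)$, we get
$$L\psi-|\nabla\psi|^2\ge\frac{a(1+sw)-ds}{1+s}-\frac{3asw}{(1+s)^2}\ge\frac{aw}4-d.$$
By (8), $a\,\mathbb E_\pi w\le I+4d$. The case $j=1$ is the first claim. Summing over $j$ gives the second. ∎

The next lemma uses the Lyapunov method of [17].

**Lemma 2.** *For smooth even $f$,* $\operatorname{Var}_qf\le(C/\lambda)\,\mathbb E_q|\nabla f|^2$.

*Proof.* Adding $4d(1-x_0^2)$ to $u$ changes $q$ by a factor between $e^{-2d}$ and $e^{2d}$. It therefore suffices to assume $k_1\ge4d$ and to prove the bound with $C/k_1$.

Take $y=x_0^2$, $\psi=k_1y/4$ and $\mathcal B=\{u\le2d\}$. By the equality in (9) and the bound $k_1(1-y)\le u$,
$$L\psi-|\nabla\psi|^2\ge\frac{k_1}2\Big(1-dy+\frac{yu}2\Big)\ge\frac{k_1}2(1-d\,\mathbf 1_{\mathcal B}).$$
So (2) gives, for every constant $a$,
$$\mathbb E_q(f-a)^2\le\frac2{k_1}\mathbb E_q|\nabla f|^2+d\,\mathbb E_q[(f-a)^2\mathbf 1_{\mathcal B}].$$

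On $\mathcal B$ we have $x_0^2\ge\frac12$, and $q$ varies by a factor of at most $e^d$. Each of the two antipodal components of $\mathcal B$ projects onto the ellipsoid $\sum_{i\ge1}k_ix_i^2\le2d$, with bi-Lipschitz constant at most $\sqrt2$. This ellipsoid has squared diameter $8d/k_1$.

The Poincaré constant of a convex Euclidean domain is at most its squared diameter [18]. A suitable $a$ therefore bounds the last term by $(C/k_1)\mathbb E_q|\nabla f|^2$. The same $a$ serves both components because $f$ is even. ∎

**Lemma 3.** $1/V\le C(I+\lambda)$, *and consequently* $\mathrm{Hel}^2(\pi,q)\le CVI$.

*Proof.* Since $\lambda\ge1$, in proving the first claim we may assume that $V$ is below a small constant. Let $a$ attain the minimum defining $V$. For every symmetric matrix $A$,
$$|\mathbb E_\pi x^\top Ax-a^\top Aa|\le2\|A\|_{\rm op}\sqrt V. \tag{10}$$
Choose $j$ with $a_j^2\ge1/d$. By (10), $\mathbb E_\pi x_j^2\ge1/(2d)$, so Lemma 1 gives $k_j\le C(I+1)$. Set $i=0$ if $j\ge1$, and $i=1$ if $j=0$. In both cases $|k_i-k_j|\le C(I+\lambda)$.

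Let $\Omega=e_ie_j^\top-e_je_i^\top$, and let $D$ be differentiation along $\Omega x$. This field is divergence-free and has length at most $1$. Also $|D^2\log q|\le|k_i-k_j|$. Expanding the square and integrating by parts,
$$I\ge\mathbb E_\pi(D\log\pi-D\log q)^2\ge\mathbb E_\pi(D\log\pi)^2+2\,\mathbb E_\pi D^2\log q.$$
Hence $\mathbb E_\pi(D\log\pi)^2\le C(I+\lambda)$.

Put $\varphi(x)=(a\cdot x)(\Omega a\cdot x)$. Since $\Omega a\perp a$, we have $\mathbb E_\pi\varphi^2\le V$. The quadratic form $D\varphi$ has norm at most $2$, and its value at $a$ is $|\Omega a|^2\ge1/d$. By (10),
$$\frac1{2d}\le\mathbb E_\pi D\varphi=-\mathbb E_\pi[\varphi\,D\log\pi]\le\sqrt{CV(I+\lambda)}.$$
This is the first claim. Together with Lemma 2, it gives
$$\mathrm{Hel}^2\le\min(2,CI/\lambda)\le\frac{CI}{I+\lambda}\le CVI.\qquad∎$$

**Lemma 4.** $\mathrm{KL}(\pi\|q)\le CI$.

*Proof.* For a smooth, compactly supported probability density $\Pi$ on $\mathbb R^d$, Jensen's inequality and the Sobolev inequality give
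$$\int\Pi\log\Pi\le d\log\|\Pi\|_{d/(d-1)}\le d\log\int|\nabla\Pi|.$$
After a linear change of variables by $A=(K+\mathrm{Id})^{1/2}$, this becomes
$$\int\Pi\log\Pi-\log\det A\le d\log\int|A^{-1}\nabla\Pi|.$$

Let $\Pi$ be the density of $rx$, where $x\sim\pi$ and $r$ is independent with a fixed smooth density supported in $(1,2)$. Then $\int\Pi\log\Pi$ and $\int\pi\log\pi$ differ by a constant. We have
$$\nabla\log\pi=\nabla\log(\pi/q)-Kx+ux,\qquad |A^{-1}Kx|\le\sqrt u.$$
Therefore Lemma 1 gives
$$\int|A^{-1}\nabla\Pi|\le C+\sqrt I+\mathbb E_\pi(\sqrt u+u)\le C(1+I).$$

Let $Z=\int e^{-u/2}$. Restricting the Gaussian integral $\int_{\mathbb R^d} e^{-|Az|^2/2}dz$ to the unit ball shows that $Z\le C/\det A$. Combining these bounds,
$$\mathrm{KL}(\pi\|q)=\int\pi\log\pi+\tfrac12\mathbb E_\pi u+\log Z\le C(1+I).$$

By homogeneity and approximation, $\operatorname{Ent}_qf^2\le C\,\mathbb E_q(|\nabla f|^2+f^2)$ for all smooth even $f$. Rothaus's lemma [19, §5.1] states that
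$$\operatorname{Ent}_qf^2\le\operatorname{Ent}_q(f-\mathbb E_qf)^2+2\operatorname{Var}_qf.$$
With Lemma 2, this gives $\operatorname{Ent}_qf^2\le C\,\mathbb E_q|\nabla f|^2$. Now take $f=\sqrt{\pi/q}$. ∎

**Lemma 5.** *The risk $\ell=\mathbb E_\pi(1-x_0^2)$ of the mode satisfies* $\ell-V\le CV^2+C(VI)^{2/3}$.

*Proof.* Let $\ell_q=\mathbb E_q(1-x_0^2)$. Both $\ell$ and $\ell_q$ are at most $1$. Apply Lemma 1 to $\pi$ and to $q$, and then Lemma 3, to get
$$\ell+\ell_q\le\frac{C(1+I)}{I+\lambda}\le CV(1+I).$$

Let $a$ attain $V$, and put $\varphi=(a\cdot x)^2-x_0^2$. Then $\ell-V=\mathbb E_\pi\varphi$. The matrix $\mathbb E_qxx^\top$ is diagonal, and exchanging $x_0$ with $x_i$ shows that its first entry is the largest. So $\mathbb E_q\varphi\le0$.

The sine of the angle is a metric on lines. Let $\eta$ be its value for $a$ and $e_0$. The triangle inequality gives $\eta\le2\sqrt\ell$ and $|\varphi|\le\eta\,(2\sqrt{1-x_0^2}+\eta)$. Hence
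$$\ell-V\le\int\varphi(\pi-q)\le\mathrm{Hel}\cdot\big(2\mathbb E_\pi\varphi^2+2\mathbb E_q\varphi^2\big)^{1/2}\le C\,\mathrm{Hel}\cdot(\ell+\ell_q).$$
Since $\mathrm{Hel}^2\le\min(2,CVI)$, the right side is at most $C(V^{3/2}I^{1/2}+VI)\le C(V^2+VI)$. Also $\ell-V\le1$, so $VI$ may be replaced by $\min(1,VI)\le(VI)^{2/3}$. ∎

*Proof of the theorem.* Write $V_t=V(\pi_t)$. By (5), Proposition 3 and Lemma 3,
$$\dot H_t\le-\tfrac12I_t+C\sqrt{V_tI_t}\le-\tfrac14I_t+CV_t$$
between measurements. At measurements $\mathbb EH_t$ does not increase. Lemma 4 and Grönwall's inequality now give (a).

Integrating the same inequality gives
$$\int_0^T\mathbb EI_t\,dt\le4H_0+CT\bar m.$$
Since $\mathrm{TV}\le C\sqrt{VI}\le C(V+I)$, this proves (b).

For (c), average Lemma 5 over time and data. By Hölder's inequality and (b), the excess risk is at most $C\bar m_2+C\bar m_2^{1/3}\bar m^{2/3}$. The first term is absorbed by the second because $\bar m_2\le C\bar m$. ∎

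### B. Proof of Theorem 3

Constants now depend only on $N$. Define a deterministic function $\alpha_t$ by $\alpha_0=0$, by $\dot\alpha=-2\alpha^2-b\alpha$ between measurements, and by a jump of $\gamma_j$ at $t_j$. Put
$$\lambda_t=1+\alpha_t,\qquad R_t=F_t-\alpha_tX_t,\qquad z_t=|R_t|^2/\alpha_t.$$
Before $t_1$ the filter is exact, and we set $z_t=0$.

**Lemma 6.** $\sup_t\mathbb Ee^{z_t/8}\le C$.

*Proof.* Between measurements, Itô's formula gives
$$dR=\big[-2(FS-\alpha^2X)-bR+b\alpha X\big]dt-\alpha X\,dB.$$
Take a singular value decomposition $F=U_1\operatorname{diag}(s_i)U_2^\top$, and set
$$r_i=s_i^2+\alpha^2-2s_i\alpha(U_1^\top XU_2)_{ii}.$$
Then $0\le r_i\le(s_i+\alpha)^2$ and $\sum r_i=|R|^2$. It follows that
$$\langle FS-\alpha^2X,R\rangle=\sum_i\frac{s_i+\alpha}2\big[(s_i-\alpha)^2+r_i\big]\ge\sum_i\frac{s_i^2+\alpha^2}{s_i+\alpha}\,r_i\ge\frac{3\alpha}4|R|^2.$$

So $|R|^2$ has drift at most $-(3\alpha+b)|R|^2+C\alpha^2$. Hence $z$ has drift at most $\alpha(C-z)$, and its quadratic variation grows at rate at most $8\alpha z$. The drift of $e^{z/8}$ is therefore at most
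$$\tfrac\alpha8e^{z/8}(C-z/2)\le\alpha(C'-e^{z/8}).$$
Given the state at the last measurement, $z$ is bounded on bounded time intervals until the next one. We may therefore take expectations.

At a measurement, $R$ increases by $\sqrt\gamma\,G$. With $\theta=\gamma/(\alpha_-+\gamma)$, a Gaussian integral gives
$$\mathbb E[e^{z_+/8}\mid z_-]=(1-\theta/4)^{-N^2/2}\exp\Big(\frac{1-\theta}{1-\theta/4}\cdot\frac{z_-}8\Big)\le e^{\theta N^2/2}e^{(1-\theta/2)z_-/8}.$$
By Jensen's inequality, $\mathbb Ee^{z_+/8}\le\max(e^{N^2},\mathbb Ee^{z_-/8})$. So the bound $\max(C',e^{N^2})$ is preserved at all times. ∎

**Lemma 7.** $\mathbb E\,\mathbb E_{q_t}W_t^2\le C$ *and* $\mathbb E\,\mathrm{Hel}_t^2\le C(\mathbb EI_t/\lambda_t+\lambda_t^{-2})$.

*Proof.* By (7), $W\le4|F|^2$. If $\alpha\le1$, both claims follow from Lemma 6 and $\mathrm{Hel}^2\le2$. So assume $\alpha>1$.

Let $D\le|R|$ be the distance from $F$ to $\alpha\,\mathrm{SO}(N)$. For a small constant $\varepsilon$, let $\Gamma=\{D\le\varepsilon\alpha\}$. This event depends only on the data. Off $\Gamma$ we have $z>\varepsilon^2\alpha$, and so $W\le Cz^2$. By Lemma 6, $P(\Gamma^c)\le C\alpha^{-2}$.

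On $\Gamma$ we have $F=MS$, with $M\in\mathrm{SO}(N)$ and $|S-\alpha\,\mathrm{Id}|\le D$. Then
$$q(x)\propto\exp\big(-\tfrac12|(x-M)S^{1/2}|^2\big),$$
and the eigenvalues of $S$ lie in $[\alpha/2,2\alpha]$. Comparison with Gaussian integrals gives $\mathbb E_q|x-M|^p\le C\alpha^{-p/2}$ for $p=4,8$. Since $\operatorname{sym}(x^\top M)-\mathrm{Id}=-\frac12(x-M)^\top(x-M)$,
$$\sqrt{W(x)}\le\tfrac\alpha2|x-M|^2+D|x-M|.$$
Hence $\mathbb E_qW^2\le C(1+z^2)$ on $\Gamma$. Lemma 6 now gives the first claim.

Still on $\Gamma$, let $\mathcal B$ be a convex geodesic ball of small fixed radius about $M$. The second derivative of $-\log q$ along $xe^{sA}$ is $\operatorname{tr}(SM^\top xA^\top A)$. This is at least $c\alpha|A|^2$ on $\mathcal B$.

We use the following form of the Brascamp–Lieb inequality [20]. On a convex domain with nonnegative Ricci curvature, a density whose negative logarithm has Hessian at least $\rho>0$ has Poincaré constant at most $1/\rho$.

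Apply this to $f=\sqrt{\pi/q}$ on $\mathcal B$. The square of the conditional mean of $f$ on $\mathcal B$ is at most $1/q(\mathcal B)\le C$. Therefore
$$\mathrm{Hel}^2\le2\operatorname{Var}_qf\le C\big(I/\alpha+\pi(\mathcal B^c)+q(\mathcal B^c)\big).$$
Markov's inequality gives $q(\mathcal B^c)\le C\alpha^{-2}$. Finally, $|M-X_t|\le2|R|/\alpha$ on $\Gamma$, so
$$\mathbb E[\mathbf 1_\Gamma\,\pi_t(\mathcal B^c)]=P(\Gamma,\ X_t\notin \mathcal B)\le P(z\ge c\alpha)\le C\alpha^{-2}.\qquad∎$$

**Lemma 8.** $1/\lambda_t\le Cm(t)$.

*Proof.* This is a Bayesian Cramér–Rao argument. Let $n=\dim\mathrm{SO}(N)$ and $J_t=\mathbb E\,\mathbb E_{\pi_t}|\nabla\log\pi_t|^2$. Between measurements, Bochner's formula and $\mathrm{Ric}\ge0$ give
$$\dot J\le-\mathbb E\,\mathbb E_\pi|\nabla^2\log\pi|^2\le-J^2/n,$$
where we used $\mathbb E_\pi\Delta\log\pi=-\mathbb E_\pi|\nabla\log\pi|^2$.

At $t_j$, the score $\nabla\log g_j(X_{t_j})$ is conditionally centered and has mean square $2n\gamma_j$. So $J$ jumps by $2n\gamma_j$. The function $2n(\alpha+b/2)$ has the same jumps and is a supersolution of $\dot J=-J^2/n$. Hence $J_t\le C\lambda_t$.

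Let $M$ attain $V(\pi_t)$, and put $\varphi(x)=|x-M|^2$. By (1), $\Delta\varphi=(N-1)(2N-\varphi)$ and $|\nabla\varphi|^2\le8\varphi$. Integration by parts against $\pi_t$ gives
$$(N-1)(2N-m)\le\sqrt{8mJ}.$$
So either $m\ge N$ or $m\ge c/J$. ∎

*Proof of the theorem.* Integrate (5), take expectations, and apply Cauchy–Schwarz and Lemma 7. The source term in (5) has bounded expectation, so $\int_0^T\mathbb EI_t\,dt$ is finite. Moreover,
$$\frac12\int_0^T\mathbb EI_t\,dt\le C\int_0^T\Big(\frac{\mathbb EI_t}{\lambda_t}+\frac1{\lambda_t^2}\Big)^{1/2}dt\le\int_0^T\Big(\frac14\mathbb EI_t+\frac C{\lambda_t}\Big)dt.$$
Lemma 7 also gives $\mathbb E\,\mathrm{TV}(\pi_t,q_t)\le C(\mathbb EI_t+1/\lambda_t)$. Lemma 8 completes the proof. ∎

### C. Proof of Theorem 4

For small $s>0$, use the coordinates $z=\operatorname{skew}(X)/\sqrt s$ near the identity. In these coordinates,
$$X=\mathrm{Id}+\sqrt s\,z+\tfrac s2\Psi_s(z),\qquad\Psi_s(z)=\tfrac2s\big((\mathrm{Id}+sz^2)^{1/2}-\mathrm{Id}\big)=z^2-\tfrac s4z^4+O(s^2).$$
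Set $\Psi_0=z^2$. Let $\mathcal L_s$ be the span of $1$ and the entries of $z$ and $\Psi_s(z)$, regarded as functions on the ball $\mathbb B=\{|z|\le1\}$. Every $\log p_F$ belongs to $\mathcal L_s$.

**Lemma 9.** *If $s_n\to0$ and $f_n\in\mathcal L_{s_n}$ converge in measure on $\mathbb B$ to a polynomial $f$, then $f\in\mathcal L_0$.*

*Proof.* For $N\ge3$, the entries $(z^2)_{ij}$ with $i\le j$ are linearly independent. Indeed, suppose $A$ is symmetric and $\operatorname{tr}(Az^2)\equiv0$. Then any two eigenvalues of $A$ sum to zero, so $A=0$. For $N=2$, both $z^2$ and $\Psi_s(z)$ are scalar matrices.

In both cases $\mathcal L_s$ has a basis that converges uniformly to a basis of $\mathcal L_0$. If the coefficients of $f_n$ were unbounded, dividing by their norm would produce a nonzero polynomial vanishing almost everywhere on $\mathbb B$. So they are bounded, and a subsequence converges. ∎

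Let $\rho_s(X)$ be the heat kernel started at the identity. The Minakshisundaram–Pleijel expansion [21, Ch. 3] states that, uniformly at distances $O(\sqrt s)$,
$$\rho_s(X)=c_s\,e^{-\operatorname{dist}(\mathrm{Id},X)^2/(2s)}\big(a_0(X)+sa_1(X)+O(s^2)\big). \tag{11}$$
Here $c_s$ is the Gaussian normalization, $a_0$ and $a_1$ are smooth, $a_0(\mathrm{Id})=1$, and $\nabla a_0(\mathrm{Id})=0$.

**Step 1: $\delta(\rho_s)\ge cs$ for small $s$.** Near the identity, $\log X=\operatorname{arcsinh}(\sqrt s\,z)$. Hence
$$-\frac{\operatorname{dist}(\mathrm{Id},X)^2}{2s}=\tfrac14\operatorname{tr}z^2-\tfrac s{12}\operatorname{tr}z^4+O(s^2).$$
By (11), uniformly on $\mathbb B$,
$$\log\rho_s=c'_s+\tfrac14\operatorname{tr}\Psi_s+s\big(\chi(z)-\tfrac1{48}\operatorname{tr}z^4\big)+o(s),$$
where $\chi$ is a quadratic polynomial.

Suppose that $\mathrm{TV}(\rho_s,p_{F_s})=o(s)$ along a sequence. The density of $z$ under $\rho_s$ is bounded below on $\mathbb B$, so $s^{-1}\log(p_{F_s}/\rho_s)\to0$ in measure. Then the functions
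$$s^{-1}\big(\log p_{F_s}-c_s'-\tfrac14\operatorname{tr}\Psi_s\big)\in\mathcal L_s$$
converge in measure to a polynomial of degree four. This contradicts Lemma 9.

**Step 2: a posterior far from the family when $N\ge4$.** Start the signal at the identity. Let $E=[e_1,e_2]$, and at time $\tau$ observe $Y=X_\tau E+\sqrt\tau\,G$, with $G$ standard Gaussian. Put $\eta=(Y-E)/\sqrt\tau$. Since $\mathbb E|\eta|^2\le C$, there is a constant $C_0$ with $P(|\eta|\le C_0)\ge\frac12$.

Let $\pi^{\tau,v,\eta}$ be the posterior at time $(1+v)\tau$. We claim that $\delta(\pi^{\tau,v,\eta})\ge c$ for all small $\tau$, all $v\in[1,2]$ and all $|\eta|\le C_0$.

If the claim fails, there is a sequence along which $\tau\to0$, the pair $(v,\eta)$ converges, and $\delta\to0$. Use the coordinates $z$ with $s=\tau$. By (11) and Scheffé's lemma, the prior of $(z_{ij})_{i<j}$ at time $\tau$ tends to the standard Gaussian in total variation. Up to a constant factor, the likelihood is bounded by $1$ and tends locally uniformly to $e^{-|\eta-zE|^2/2}$. Moreover,
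$$|zE|^2=\sum_{i<j}n_{ij}z_{ij}^2,\qquad n_{ij}=\#(\{i,j\}\cap\{1,2\}).$$

By (11) again, the transition kernel over the remaining time $v\tau$ tends to convolution with a Gaussian of covariance $v\,\mathrm{Id}$. So $\pi^{\tau,v,\eta}$ converges in total variation to a Gaussian with independent coordinates. Their precisions are $\beta(n_{ij})$, where
$$\beta(n)=\frac{1+n}{1+v(1+n)}.$$

A sequence of vMF densities has the same limit. By Lemma 9, the Gaussian log-density therefore lies in $\mathcal L_0$. In every element of $\mathcal L_0$, the coefficient of $z_{ij}^2$ has the form $\xi_i+\xi_j$ for some numbers $\xi_1,\dots,\xi_N$. Comparing the pairs $\{12,34\}$ and $\{13,24\}$ gives
$$\beta(2)+\beta(0)=2\beta(1).$$
This is impossible because $\beta$ is strictly concave. The claim follows.

**Step 3: the schedules.** Take isotropic measurements of precision $\gamma\ge1/\tau$ at the times $3k\tau$, $k\ge1$. For (b), also take the measurement of Step 2 at the times $(3k+1)\tau$.

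Let $M_k$ be a rotation nearest to the measurement at time $3k\tau$. Then $\mathbb E|M_k-X_{3k\tau}|^2\le C/\gamma$. Using $M_k$ as an estimator shows that $m(t)\le C\tau$ for $t\ge3\tau$.

Fix $t\in[(3k+2)\tau,(3k+3)\tau)$. Consider the modified model in which the signal restarts from $M_k$ at time $3k\tau$. The vMF family is invariant under translations. So in the modified model the expected value of $\delta$ at time $t$ is at least $c\tau$ in case (a), by Step 1. It is at least $c$ in case (b), by Step 2.

The heat kernel at time $\tau$ is smooth. Hence the joint laws of $X_t$ and the data in the two models differ in total variation by some $\epsilon\le C(\tau)\gamma^{-1/2}$, uniformly in $k$ and $t$. Their posteriors then differ by at most $2\epsilon$ in expected total variation. Since $\delta$ is $1$-Lipschitz and takes values in $[0,1]$, its expectations in the two models differ by at most $3\epsilon$.

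Choose $\gamma$ so large that $3\epsilon$ is at most half the lower bound. The times $t$ considered include $5\tau$ and have asymptotic density $1/3$. This proves both parts. ∎
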